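\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\PReg}{\widetilde{\mathcal{R}}}
\newcommand{\SRTS}{\texttt{SRTS}}
\allowdisplaybreaks

\title{A Short Proof of the Order Optimal Regret Bound for Sharpe Ratio Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the logarithmic regret bound of Shah, Khurshid and Ghatak for Sharpe Ratio Thompson Sampling (\SRTS{}) in Gaussian bandits. The central difficulty is to show that the algorithm recovers after underestimating the optimal arm. We resolve it with one convexity inequality for log-concave distributions, which treats the Gaussian mean sample and the Gamma precision sample alike and replaces a double integration over four regions. The proof gives regret at most $C_\star\log n+\mathcal{O}((\log n)^{3/4})$ with an explicit $C_\star$. This implies the original bound, and we show that $C_\star$ is the exact asymptotic constant of the algorithm. As in the original proof, the optimal arm has positive mean and variance at most one. The variance condition is missing from the original statement, and we show that it cannot be removed. A change of measure gives the lower bound needed for order optimality.
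\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit (MAB), a learner chooses repeatedly among $K$ unknown reward distributions and sees only the reward of the chosen one. When arms are ranked by their means, the best attainable regret is logarithmic in the horizon~\cite{lai}, and Thompson sampling (TS)~\cite{thompson} attains this order~\cite{agrawal}.

A learner who cares about risk may rank arms by a Sharpe ratio (SR), which divides the mean by a measure of variability. Shah, Khurshid and Ghatak~\cite{shah} proposed the algorithm \SRTS{} for this objective. Their main result \cite[Theorem~3]{shah} is a finite-time regret bound for Gaussian rewards, which they pair with a logarithmic lower bound. The argument for the upper bound uses ten lemmas. These estimate the moments of the numerator and denominator of the empirical SR, integrate an inverse posterior probability over four regions, and invert two tail bounds under a weighted error budget.

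In this work, we prove the bound with a Taylor expansion and three short lemmas. The main observation is that, for both the mean and the variance, the noise in the data can be compared with a copy of the noise that the algorithm adds. A posterior tail probability is then governed by a tail function evaluated at its own random variable, which is uniformly distributed. Log-concavity converts a little slack into a power $U^{r}$ of this uniform variable with $r<1$, and $U^{-r}$ is integrable.

\subsection{Related Literature}
\subsubsection{Risk-aware bandits}
Regret for the empirical mean-variance of the reward sequence was studied in~\cite{sani,vakili}. Cassel, Mannor and Zeevi~\cite{cassel} treat general functionals of the empirical distribution, including the SR. They use smoothness to compare this distribution with the mixture of the arms played. Our regret decomposition is a two-dimensional instance of their idea, proved here directly.

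\subsubsection{Thompson sampling and the Sharpe ratio}
The reduction of TS to an expected inverse probability is due to Agrawal and Goyal~\cite{agrawal}; see also \cite[Theorem~36.2]{lattimore}. We classify rounds as Honda and Takemura~\cite{honda} do for Gaussian arms with unknown variance. They bound the inverse probability by explicit integration. Zhu and Tan~\cite{zhu} analyzed the sampling distributions used by \SRTS{} for the mean-variance objective, with variances at most one, and their work is the closest predecessor of~\cite{shah}. Jin \textit{et al.}~\cite{jin} showed that inflating the variance of a Gaussian sample improves the inverse-probability bound, an effect that also appears in our estimate for the mean. Hazard rates, which are closely tied to log-concavity, are used to analyze perturbation algorithms in~\cite{abernethy,lee}.

Recently, Chang~\cite{chang} gave asymptotic optimality results for a nonparametric TS algorithm under risk functionals that include the SR. Those results concern a different algorithm and the gap-weighted number of pulls, so they do not give the theorem considered here. We know of no proof of it besides the argument in~\cite{shah}.

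\subsection{Contributions}
\begin{itemize}
\item \textbf{One inequality for both posterior samples:} Lemma~\ref{lem:lc} controls underestimation of the optimal arm by convexity alone. It is the main new step. A Mills ratio is needed only at the endpoint $\sigma_1=1$.
\item \textbf{A short proof of a stronger bound:} Theorem~\ref{th:regret} implies \cite[Theorem~3]{shah}, which we restate as Corollary~\ref{cor:shah}. Its complete proof consists of Appendices~\ref{app:dec}--\ref{app:pull} and a few lines in Section~\ref{sec:analysis}.
\item \textbf{Order optimality:} The same regret decomposition turns the classical change of measure into a logarithmic lower bound (Theorem~\ref{th:lower}).
\item \textbf{The scope of the theorem:} Section~\ref{sec:gap} shows that our leading constant is exact and that the variance condition is needed. The bound in~\cite{shah} sums over all arms, including the optimal one. If that term is omitted, the bound fails on some instances, and Theorem~\ref{th:regret} implies it on all the others.
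\end{itemize}

\section{Problem Formulation}
\subsection{The Environment and the Objective}
There are $K\ge2$ arms. Arm $i$ produces independent rewards from a distribution $\nu_i$ with mean $\mu_i$, variance $\sigma_i^2>0$ and finite fourth moment. In round $t$, a policy plays an arm $\pi(t)$, chosen from the past observations and independent randomness, and receives a reward $X_t$. Let $s_{i,n}$ be the number of pulls of arm $i$ in the first $n$ rounds.

\begin{definition}
Fix $L_0>0$ and $\rho\ge0$. The SR of a distribution with mean $m$ and variance $v$ is
\[
\xi(m,v)=\frac{m}{L_0+\rho v}.
\]
\end{definition}

Write $D_i=L_0+\rho\sigma_i^2$, $\xi_i=\mu_i/D_i$, $\Delta_i=\xi_1-\xi_i$ and $\Lambda_{1,i}=\mu_1-\mu_i$. Throughout, arm $1$ is the unique optimal arm and $\mu_1>0$. Positivity is also required in~\cite{shah}, through the condition $0<\varepsilon_\sigma<\xi_1$ on an error margin.

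\subsection{Regret}
\begin{definition}
Let $\bar\xi_n(\pi)$ be the SR of the empirical distribution of $X_1,\dots,X_n$. The regret of $\pi$ is $\Reg_n(\pi)=n\bigl(\xi_1-\bar\xi_n(\pi)\bigr)$. The pseudo-regret $\PReg_n(\pi)$ is defined in the same way, with the mixture $\sum_i(s_{i,n}/n)\nu_i$ in place of the empirical distribution.
\end{definition}

\subsection{Notations}
We write $N_n=\sum_{i\ge2}s_{i,n}$, $y_+=\max\{y,0\}$ and $h(y)=(y-1-\log y)/2$. The letter $C$ denotes a positive constant that may change from line to line. It depends on the instance, but never on $n$, $\varepsilon$ or a pull count. ``Small $\varepsilon$'' means $0<\varepsilon\le\varepsilon_0$ for such a constant $\varepsilon_0$.

We use the standard Chernoff bounds for $Z\sim\mathcal N(0,1)$ and $W\sim\chi^2_k$. For $y\ge0$ and $0<\delta<1$,
\begin{equation}\label{eq:chernoff}
\Prob(Z\ge y)\le e^{-y^2/2},\qquad
\Prob\bigl(k\,h(W/k)\ge y\bigr)\le2e^{-y},\qquad
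\Prob(|W-k|\ge\delta k)\le2e^{-k\delta^2/8}.
\end{equation}

\section{Regret Decomposition}
To first order, a pull of a suboptimal arm $i$ costs
\[
c_i=\frac{\Delta_iD_i+\rho\,\xi_1\Lambda_{1,i}^2}{D_1}>0 .
\]
The second term in the numerator accounts for the variance created by mixing arms with different means.

\begin{theorem}\label{th:dec}
For every policy and every $n\ge1$,
\begin{gather}
\bigl|\E[\Reg_n]-\E[\PReg_n]\bigr|\le C\bigl(1+\sqrt{\E[N_n]}\bigr),\label{eq:dec1}\\
\Bigl|\PReg_n-\sum_{i=2}^Kc_is_{i,n}\Bigr|\le\frac{CN_n^2}{n},\qquad \PReg_n\ge\frac{N_n}{C}.\label{eq:dec2}
\end{gather}
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{th:dec}}
The SR is a smooth function of the first two moments. The empirical moments differ from those of the mixture by a martingale divided by $n$. The moments of the mixture differ from those of arm $1$ by $\mathcal O(N_n/n)$. A first-order expansion handles each difference. Appendix~\ref{app:dec} gives the full proof.

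\begin{remark}
The decomposition in~\cite{shah} relies on the claim $\mathbb V[s_{i,n}]\le n/2$ for every policy. This fails for adaptive policies: committing to arm $1$ or arm $2$ according to whether a first Gaussian reward exceeds its mean gives variance $(n-1)^2/4$. Theorem~\ref{th:dec} needs no such estimate.
\end{remark}

\section{The \SRTS{} Algorithm for Gaussian Rewards}
\subsection{The Sampling Rule}
Let $\bar\mu_{i,q}$ be the mean of the first $q$ rewards of arm $i$, and let $S_{i,q}$ be the sum of their squared deviations from $\bar\mu_{i,q}$. The algorithm \cite[Algorithm~1]{shah} first plays each arm once. In round $t>K$, for each arm $i$ and with $q=s_{i,t-1}$, it draws a mean $\theta_{i,t}\sim\mathcal N(\bar\mu_{i,q},1/q)$. Independently, it draws a precision $1/v_{i,t}$ from the Gamma distribution with shape $(q+1)/2$ and rate $(1+S_{i,q})/2$. Equivalently,
\begin{equation}\label{eq:sample}
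\theta_{i,t}=\bar\mu_{i,q}+\frac{Z_{i,t}}{\sqrt q},\qquad
v_{i,t}=\frac{1+S_{i,q}}{W_{i,t}},\qquad
Z_{i,t}\sim\mathcal N(0,1),\quad W_{i,t}\sim\chi^2_{q+1},
\end{equation}
with fresh independent noise. It then plays an arm that maximizes the \emph{score} $\hat\xi_{i,t}=\xi(\theta_{i,t},v_{i,t})$.

\subsection{The Reward Model}
\begin{assumption}\label{ass}
The rewards are Gaussian, and $\sigma_1\le1$.
\end{assumption}
The variance condition is imposed in~\cite{shah} within the proof of Lemma~7, for the integral over Region~B. Proposition~\ref{prop:large} shows that it cannot be dropped. The other variances are unrestricted.

For Gaussian rewards, $\bar\mu_{i,q}\sim\mathcal N(\mu_i,\sigma_i^2/q)$ and $S_{i,q}\sim\sigma_i^2\chi^2_{q-1}$ are independent, with $S_{i,1}=0$. We regard the successive rewards of all arms as a table drawn in advance. Let $\Prob_t$ denote probability given this table and all samples before round $t$. Let $p_{i,q}(x)>0$ be the probability, given the table, that a score formed from the first $q$ rewards of arm $i$ is at least $x$. Under $\Prob_t$ the $K$ scores are independent, and $\Prob_t(\hat\xi_{i,t}\ge x)=p_{i,s_{i,t-1}}(x)$.

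\section{Regret Analysis for Gaussian Bandits}\label{sec:analysis}
If $W$ has a continuous tail function $G$, then $G(W)$ is uniform and $1/G(W)$ just fails to be integrable. The next lemma, proved in Appendix~\ref{app:lc}, shows that a slight contraction of the argument repairs this.

\begin{lemma}\label{lem:lc}
Let $W$ have a log-concave density and mean $m$, and suppose that $G(w)=\Prob(W>w)$ is positive for all $w$. Let $d\ge0$, and let $\psi$ be an affine function with slope $r\in(0,1)$ and $\psi(m+d)\le m-d$. Then
\[
\E\left[\frac1{G(\psi(W))}-1\right]\le\frac{e}{1-r}\,\Prob(|W-m|\ge d).
\]
\end{lemma}

The number of pulls is governed by the cost of moving a mean-variance pair $(\mu,w)$ to SR level $x$:
\begin{equation}\label{eq:J}
J(\mu,w;x)=\inf_{v>0,\ \xi(m,v)\ge x}\left\{\frac{(m-\mu)^2}{2}+h\Bigl(\frac wv\Bigr)\right\}
=\min_{v>0}\left\{\frac{\bigl(x(L_0+\rho v)-\mu\bigr)_+^2}{2}+h\Bigl(\frac wv\Bigr)\right\}.
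\end{equation}
Since $h$ diverges at $0$ and $\infty$, near any $(\mu,w,x)$ with $w>0$ we may restrict $v$ to a fixed compact subinterval of $(0,\infty)$. Hence the minimum is attained, $J$ is locally Lipschitz, and $J(\mu,w;x)>0$ whenever $x>\xi(\mu,w)$. For $i\ge2$, put $J_i=J(\mu_i,\sigma_i^2;\xi_1)>0$.

\begin{theorem}\label{th:pull}
Under Assumption~\ref{ass}, for every small $\varepsilon$ there is a random variable $Y_\varepsilon\ge0$ with $\E[Y_\varepsilon]\le C\varepsilon^{-3}$ such that \SRTS{} satisfies
\[
s_{i,n}\le(1+C\varepsilon)\frac{\log n}{J_i}+Y_\varepsilon\qquad\text{for all } i\ge2 \text{ and } n\ge1 .
\]
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{th:pull}}
We separate the rounds according to whether the winning score is below $\xi_1-\varepsilon$. Appendix~\ref{app:pull} gives the full proof.
\begin{itemize}
\item \textbf{Exploration:} The expected number of rounds with a low winning score is at most $\sum_q\E[1/p_{1,q}(\xi_1-\varepsilon)-1]$. The probability in this sum is at least a product of two independent factors, and Lemma~\ref{lem:lc} applies to each.
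\item \textbf{Exploitation:} Suppose that arm $i$ has accurate estimates after $q$ pulls but draws a high score. Then a single statistic of the sampling noise must be at least about $qJ_i$. This statistic has an exponential tail, so $q$ is at most about $(\log n)/J_i$.
\end{itemize}

\subsection{Finite-Time Regret of \SRTS{}}
\begin{theorem}\label{th:regret}
Under Assumption~\ref{ass}, for all $n\ge2$,
\[
\E[\Reg_n(\SRTS)]\le C_\star\log n+C(\log n)^{3/4},\qquad C_\star=\sum_{i=2}^K\frac{c_i}{J_i}.
\]
\end{theorem}
\begin{proof}
By enlarging $C$ we may assume that $n$ is large. Theorem~\ref{th:pull} with $\varepsilon=(\log n)^{-1/4}$ gives $\E[s_{i,n}]\le(\log n)/J_i+C(\log n)^{3/4}$ and $N_n\le C\log n+KY_\varepsilon$. Since also $N_n\le n$,
\[
\frac{\E[N_n^2]}{n}\le\frac{C\log n}{n}\,\E[N_n]+K\,\E[Y_\varepsilon]\le C(\log n)^{3/4}.
\]
Substitute these estimates into \eqref{eq:dec1} and \eqref{eq:dec2}.
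\end{proof}

To state the bound of~\cite{shah}, split $(\log n)^{-1/4}=\varepsilon_\mu+\varepsilon_\sigma$ in fixed positive proportions. Put $D_*=L_0+\frac\rho2\max_{i,j}(\mu_i-\mu_j)^2+\rho\sum_j\sigma_j^2$ and
\[
u_i(n)=\max\left\{\frac{2\log(2n)}{(\Lambda_{1,i}-\varepsilon_\mu L_0)^2},\
\frac{\log(2n)}{h\bigl(\sigma_i^2(1-\varepsilon_\sigma/\xi_1)/\sigma_1^2\bigr)}\right\},\qquad
\omega_i=\Delta_i+\xi_i\Bigl(1-\frac{D_i}{D_*}\Bigr).
\]

\begin{corollary}[Theorem 3 of Shah, Khurshid and Ghatak]\label{cor:shah}
Under Assumption~\ref{ass}, there are constants $C_1,\dots,C_5$ such that, for every $n\ge2$ for which the right side is defined,
\begin{equation}\label{eq:shah}
\E[\Reg_n(\SRTS)]\le\sum_{i=1}^K\Bigl[1+u_i(n)+C_2(\log n)^{3/4}+C_3(\log n)^{1/2}+C_4(\log n)^{1/4}+C_5\Bigr]\omega_i+C_1 .
\end{equation}
\end{corollary}
\begin{proof}
We have $\omega_i=\xi_1-\mu_i/D_*\ge\min\{\Delta_i,\xi_1\}$, which is nonnegative, and positive for $i\ge2$. By Theorem~\ref{th:regret}, it suffices to show that $\sum_i\omega_iu_i(n)\ge C_\star\log n$ for large $n$. If $\rho=0$, then for $i\ge2$ we have $\omega_i=c_i=\Delta_i$ and $J_i=\Lambda_{1,i}^2/2$, so $u_i(n)\ge(\log n)/J_i$ for large $n$. If $\rho>0$, then $\omega_1>0$ and $u_1(n)\ge(\log n)^{3/2}/C$, because $\Lambda_{1,1}=0$.
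\end{proof}

\begin{remark}
For $\rho>0$, the term $i=1$ makes \eqref{eq:shah} weaker than the $\mathcal O(\log n)$ guarantee announced in~\cite{shah}. Theorem~\ref{th:regret} proves that guarantee as well. Section~\ref{sec:omit} treats \eqref{eq:shah} without this term.
\end{remark}

\section{Model-Specific Lower Bound}
Let $\mathcal D$ be a class of distributions with finite fourth moments that contains $\nu_1,\dots,\nu_K$. Let $I(\cdot,\cdot)$ denote the Kullback--Leibler divergence, and let $I_i$ be the infimum of $I(\nu_i,\nu)$ over all $\nu\in\mathcal D$ whose SR exceeds $\xi_1$.

\begin{definition}
Let $0<\alpha<1$. A policy is $\alpha$-consistent on $\mathcal D$ if its expected number of suboptimal pulls is $o(n^\alpha)$ on every instance from $\mathcal D$ whose optimal arm is unique and has positive mean.
\end{definition}

\begin{theorem}\label{th:lower}
Every $\alpha$-consistent policy on $\mathcal D$ satisfies
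\[
\liminf_{n\to\infty}\frac{\E[s_{i,n}]}{\log n}\ge\frac{1-\alpha}{I_i}\quad(i\ge2),\qquad
\liminf_{n\to\infty}\frac{\E[\Reg_n]}{\log n}\ge(1-\alpha)\sum_{i=2}^K\frac{c_i}{I_i}.
\]
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{th:lower}}
The change of measure of Lai and Robbins~\cite{lai}, in the form of Burnetas and Katehakis~\cite{burnetas}, bounds each $s_{i,n}$ from below in probability. Theorem~\ref{th:dec} converts this into regret. Appendix~\ref{app:lower} gives the full proof.

\begin{remark}[Order optimality]
Let $\mathcal D$ consist of the Gaussian distributions with variance in $(0,1]$. Raising the mean of $\nu_1$ slightly shows that $I_i\le I(\nu_i,\nu_1)<\infty$. Theorems~\ref{th:pull}--\ref{th:lower} thus show that \SRTS{} is consistent and order optimal on this class. For other classes, the continuity assumption of~\cite{shah} is used to supply the same inequality $I_i\le I(\nu_i,\nu_1)$. Together with $c_i\ge\Delta_iD_i/\max_jD_j$, it turns Theorem~\ref{th:lower} into \cite[Theorem~4]{shah}.
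\end{remark}

\section{On the Sharpness of the Bounds}\label{sec:gap}
This section shows that no valid part of the original bound has been lost. Its two propositions are proved in Appendix~\ref{app:sharp} and are not used in the preceding theorems.

\subsection{The Exact Constant}
\begin{proposition}\label{prop:exact}
Under Assumption~\ref{ass}, \SRTS{} satisfies $\E[s_{i,n}]/\log n\to1/J_i$ for $i\ge2$, and $\E[\Reg_n]/\log n\to C_\star$.
\end{proposition}

\subsection{Omitting the Optimal Arm From the Sum}\label{sec:omit}
For $i\ge2$, let
\[
b_i=\lim_{n\to\infty}\frac{u_i(n)}{\log n}=\max\left\{\frac2{\Lambda_{1,i}^2},\frac1{h(\sigma_i^2/\sigma_1^2)}\right\}\in(0,\infty].
\]
When $b_i$ is finite, $u_i(n)=b_i\log n+\mathcal O((\log n)^{3/4})$. Consider \eqref{eq:shah} with the sum restricted to $i\ge2$. If $C_\star\le\sum_{i\ge2}\omega_ib_i$, it follows from Theorem~\ref{th:regret}. Otherwise it is false, by Proposition~\ref{prop:exact}. Thus Theorem~\ref{th:regret} implies this version on every instance where it is true.

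The false case does occur. Take $K=2$, $\rho=1$, $L_0=0.1$, $(\mu_1,\sigma_1^2)=(0.6,0.5)$ and $(\mu_2,\sigma_2^2)=(0.29,0.2)$. Then $\xi_1=1$ and $c_2>0.17$. Choosing $v=0.2$ in \eqref{eq:J} gives $1/J_2\ge20000$. Hence $C_\star>3400$, whereas $\omega_2b_2<b_2<21$.

The same example contradicts the coefficient $b_i$ in the pull bound \cite[Theorem~2]{shah}. That coefficient is valid when arm $i$ is worse in both parameters, that is, $\mu_i<\mu_1$ and $\sigma_i>\sigma_1$. Indeed, $\xi(m,v)\ge\xi_1$ forces $m\ge\mu_1$ or $v\le\sigma_1^2$, so in this case \eqref{eq:J} gives $1/J_i\le b_i$.

\subsection{Variances Larger Than One}
The sampled mean in \eqref{eq:sample} has variance $1/q$ regardless of the reward variance. Fan and Glynn~\cite{fan} showed that underestimating the variance causes polynomial regret in risk-neutral bandits. The same happens here.

\begin{proposition}\label{prop:large}
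For all $\sigma_1>1$, $\rho\ge0$ and $L_0>0$, there is a two-armed Gaussian instance with $\mu_1>0$ and $\E[\Reg_n(\SRTS)]\ge n^{1-1/\sigma_1^2-o(1)}$.
\end{proposition}

\section{Conclusion}
The logarithmic regret of \SRTS{} follows from three facts. The SR is a smooth function of two moments, the sampling noise has log-concave densities, and its large-deviation cost has an exponential tail. Using these facts directly shortens the proof and yields the exact leading constant.

\appendices

\section{Proof of Theorem~\ref{th:dec}}\label{app:dec}
\begin{proof}
In terms of the first two moments, the SR is $F(a,b)=\xi(a,b-a^2)$. This function is smooth on a neighborhood of the closed convex set $\Omega=\{b\ge a^2\}$, and $|F(y)|\le|y|/L_0$ on $\Omega$. Put
\[
z_i=(\mu_i,\mu_i^2+\sigma_i^2),\qquad z=\frac1n\sum_{i=1}^Ks_{i,n}z_i,\qquad \hat z=\frac1n\sum_{t=1}^n(X_t,X_t^2).
\]
These points lie in $\Omega$, and $|z-z_1|\le CN_n/n$. Also $\Reg_n=n(F(z_1)-F(\hat z))$ and $\PReg_n=n(F(z_1)-F(z))$. For $y$ in the convex hull of the $z_i$ and any $y'\in\Omega$,
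\begin{equation}\label{eq:taylor}
|F(y')-F(y)-\nabla F(y)\cdot(y'-y)|\le C|y'-y|^2 .
\end{equation}
This is Taylor's theorem when $|y'-y|\le1$, and follows from the linear growth of $F$ otherwise.

The vector $M=n(\hat z-z)=\sum_{t\le n}\bigl((X_t,X_t^2)-z_{\pi(t)}\bigr)$ is a sum of martingale differences with bounded second moments. Thus $\E[M]=0$ and $\E|M|^2\le Cn$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\[
\bigl|\E[\Reg_n]-\E[\PReg_n]\bigr|
\le\bigl|\E\bigl[(\nabla F(z)-\nabla F(z_1))\cdot M\bigr]\bigr|+\frac{C\,\E|M|^2}{n}
\le C\sqrt{\frac{\E[N_n^2]}{n}}+C .
\]
Since $N_n^2\le nN_n$, this proves \eqref{eq:dec1}.

Differentiation gives
\[
\nabla F(z_1)\cdot(z_1-z_i)=\frac{\Lambda_{1,i}+\rho\xi_1(\sigma_i^2-\sigma_1^2+\Lambda_{1,i}^2)}{D_1}=c_i ,
\]
so \eqref{eq:taylor} with $(y,y')=(z_1,z)$ is the first part of \eqref{eq:dec2}. Finally, let $D\le C$ be the denominator of $F(z)$. The variance of a mixture is at least the average of the variances, so $nD\ge\sum_is_{i,n}D_i$. As $\xi_1>0$,
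\[
D\,\PReg_n=\xi_1nD-\sum_is_{i,n}\mu_i\ge\sum_is_{i,n}\Delta_iD_i\ge N_n/C .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:lc}}\label{app:lc}
\begin{proof}
The tail function of a log-concave density is log-concave (see, e.g.,~\cite{bagnoli}). Hence $H=-\log G$ is convex and nondecreasing. Put $a=m-d$ and $b=m+d$. For $u\ge0$, monotonicity and two uses of convexity give
\[
H(\psi(b+u))-H(a)\le H(a+ru)-H(a)\le r\bigl(H(a+u)-H(a)\bigr)\le r\bigl(H(b+u)-H(b)\bigr).
\]
For $w\le b$ we have $H(\psi(w))\le H(a)$. Therefore
\[
H(\psi(W))\le H(a)+r\bigl(H(W)-H(b)\bigr)_+ .
\]
Since $G(W)$ is uniform, $H(W)$ is a standard exponential variable. It exceeds $H(b)$ with probability $G(b)$, and its excess is then again standard exponential. Consequently,
\[
\E\left[\frac1{G(\psi(W))}\right]-1\le\frac1{G(a)}\left(1+\frac{r\,G(b)}{1-r}\right)-1\le\frac{1-G(a)+G(b)}{(1-r)\,G(a)} .
\]
The last numerator is $\Prob(|W-m|\ge d)$. By Jensen's inequality, $H(a)\le H(m)\le\E[H(W)]=1$, so $G(a)\ge1/e$.
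\end{proof}

\section{Proof of Theorem~\ref{th:pull}}\label{app:pull}
Let $A(\varepsilon)$ be the total number of rounds $t>K$ in which all scores are below $\xi_1-\varepsilon$. Let $B_{i,n}(x)$ be the number of rounds $K<t\le n$ in which arm $i$ is played with a score of at least $x$. The played arm has the largest score, so
\begin{equation}\label{eq:split}
s_{i,n}\le1+A(\varepsilon)+B_{i,n}(\xi_1-\varepsilon).
\end{equation}
Theorem~\ref{th:pull} follows from the next two lemmas, with $x=\xi_1$ and $Y_\varepsilon=1+A(\varepsilon)+\sum_{i\ge2}Q_{i,\varepsilon}$.

\subsection{The Exploration Regime}
\begin{lemma}\label{lem:explore}
Under Assumption~\ref{ass}, $\E[A(\varepsilon)]\le C\varepsilon^{-3}$ for small $\varepsilon$.
\end{lemma}
\begin{proof}
We take $\sigma_1<1$ here and treat $\sigma_1=1$ in Appendix~\ref{app:endpoint}. Write $x=\xi_1-\varepsilon$ and $p_q=p_{1,q}(x)$. Let $E_t$ be the event that all suboptimal arms score below $x$ in round $t$. With $q=s_{1,t-1}$, independence of the scores gives
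\[
\Prob_t(E_t,\ \hat\xi_{1,t}<x)=\Bigl(\frac1{p_q}-1\Bigr)\Prob_t(E_t,\ \hat\xi_{1,t}\ge x)\le\Bigl(\frac1{p_q}-1\Bigr)\Prob_t(\pi(t)=1).
\]
Arm $1$ is played at most once at each value of $q$. Summing over $t$ yields the inequality of~\cite{agrawal},
\begin{equation}\label{eq:AG}
\E[A(\varepsilon)]\le\sum_{q\ge1}\E\Bigl[\frac1{p_q}-1\Bigr].
\end{equation}

Put $\delta=\varepsilon/(2\xi_1+1/D_1)$ and $r=(1-\delta)/(1+\delta)$. For small $\varepsilon$ we have $\delta<\mu_1$ and $\delta\le1-r\le2\delta$. If $\theta\ge\mu_1-\delta$ and $v\le\sigma_1^2/r$, then $\xi(\theta,v)\ge r(\mu_1-\delta)/D_1\ge x$. Hence $p_q\ge p'_qp''_q$, where $p'_q$ and $p''_q$ are the probabilities of these two events given the table. The first is a function of $\bar\mu_{1,q}$ and the second of $S_{1,q}$, so they are independent. With $\eta'_q=\E[1/p'_q-1]$ and $\eta''_q=\E[1/p''_q-1]$,
\begin{equation}\label{eq:product}
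\E[1/p_q-1]\le\eta'_q+\eta''_q+\eta'_q\eta''_q .
\end{equation}

\emph{The mean.} By \eqref{eq:sample}, $p'_q=G(\sigma_1W-\delta\sqrt q)$, where $W=\sqrt q(\mu_1-\bar\mu_{1,q})/\sigma_1$ is standard normal and $G$ is its tail function. Lemma~\ref{lem:lc} with slope $\sigma_1$ and $d=\delta\sqrt q/2$, followed by \eqref{eq:chernoff}, gives
\begin{equation}\label{eq:mean}
\eta'_q\le Ce^{-q\delta^2/8}.
\end{equation}

\emph{The variance.} Now let $G$ be the tail function of $\chi^2_{q+1}$, whose density is log-concave because $q+1\ge2$. By \eqref{eq:sample}, $p''_q=G\bigl(r(1+S_{1,q})/\sigma_1^2\bigr)$. Take an independent $V\sim\chi^2_2$, so that $W=S_{1,q}/\sigma_1^2+V\sim\chi^2_{q+1}$. On the event $\{V\ge1/\sigma_1^2\}$ we have $p''_q\ge G(rW)$. This event is independent of $p''_q$, and $1/G-1\ge0$, so
\[
\Prob(V\ge1/\sigma_1^2)\,\eta''_q\le\E\left[\frac1{G(rW)}-1\right].
\]
The probability on the left is a positive constant. Lemma~\ref{lem:lc} with $\psi(w)=rw$ and $d=\delta(q+1)$, followed by \eqref{eq:chernoff}, gives
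\begin{equation}\label{eq:var}
\eta''_q\le C\delta^{-1}e^{-q\delta^2/8}.
\end{equation}
Combining \eqref{eq:AG}--\eqref{eq:var}, we get $\E[A(\varepsilon)]\le C\delta^{-1}\sum_{q\ge1}e^{-q\delta^2/8}\le C\varepsilon^{-3}$.
\end{proof}

\subsection{The Exploitation Regime}
\begin{lemma}\label{lem:exploit}
Fix any Gaussian arm $i$ and a level $x>\xi_i$, and let constants depend on $x$. For small $\varepsilon$ there is a random variable $Q_{i,\varepsilon}\ge0$ with $\E[Q_{i,\varepsilon}]\le C\varepsilon^{-3}$ such that, for all $n\ge1$,
\[
B_{i,n}(x-\varepsilon)\le(1+C\varepsilon)\frac{\log n}{J(\mu_i,\sigma_i^2;x)}+Q_{i,\varepsilon}.
\]
\end{lemma}
\begin{proof}
Put $\bar v_{i,q}=(1+S_{i,q})/(q+1)$. In a round $t>K$ with $s_{i,t-1}=q$, define
\[
T_t=\frac q2(\theta_{i,t}-\bar\mu_{i,q})^2+(q+1)\,h\Bigl(\frac{\bar v_{i,q}}{v_{i,t}}\Bigr)
=\frac{Z_{i,t}^2}{2}+(q+1)\,h\Bigl(\frac{W_{i,t}}{q+1}\Bigr).
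\]
Under $\Prob_t$ the two summands are independent. By \eqref{eq:chernoff}, each exceeds $y$ with probability at most $2e^{-y}$. Hence $\E[e^{(1-\varepsilon)T_t}]\le(2/\varepsilon)^2$. Call round $t$ \emph{bad} if $T_t>(1+3\varepsilon)\log t$. For $\varepsilon\le1/3$, Markov's inequality bounds the probability of this by $4\varepsilon^{-2}t^{-1-\varepsilon}$. The expected number of bad rounds is therefore at most $4\varepsilon^{-3}$.

Call a count $q$ \emph{bad} if $|\bar\mu_{i,q}-\mu_i|>\varepsilon$ or $|\bar v_{i,q}-\sigma_i^2|>\varepsilon$. For $q\ge\varepsilon^{-2}$ and small $\varepsilon$, the bias $(1-2\sigma_i^2)/(q+1)$ of $\bar v_{i,q}$ is at most $\varepsilon/2$ in absolute value. By \eqref{eq:chernoff}, such a count is bad with probability at most $4e^{-q\varepsilon^2/C}$. The expected number of bad counts is therefore at most $C\varepsilon^{-2}$.

Let $Q_{i,\varepsilon}$ be the number of bad rounds plus the number of bad counts. Suppose that arm $i$ scores at least $x-\varepsilon$ in round $t\le n$, and that neither $t$ nor $q=s_{i,t-1}$ is bad. The definition of $J$ and its local Lipschitz property give
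\[
(1+3\varepsilon)\log n\ge T_t\ge q\,J(\bar\mu_{i,q},\bar v_{i,q};x-\varepsilon)\ge q\bigl(J(\mu_i,\sigma_i^2;x)-C\varepsilon\bigr).
\]
This bounds $q$. Since arm $i$ is played at most once at each count, the lemma follows.
\end{proof}

\subsection{Lemma~\ref{lem:explore} at the Endpoint $\sigma_1=1$}\label{app:endpoint}
\begin{proof}
Only \eqref{eq:mean} used $\sigma_1<1$. Let $\phi$ and $G$ be the standard normal density and tail function, and put $a=\delta\sqrt q$, so that $p'_q=G(W-a)$. On $\{W\le a\}$ we have $1/p'_q-1\le2(1-p'_q)$, and $\E[1-p'_q]=G(a/\sqrt2)$. On $\{W>a\}$ we use the classical bound $G(y)\ge\phi(y)/(1+y)$ for $y\ge0$, a consequence of \cite[7.1.13]{abramowitz}. Thus
\[
\eta'_q\le2e^{-a^2/4}+\int_0^\infty(1+y)\frac{\phi(y+a)}{\phi(y)}\,dy=2e^{-a^2/4}+(a^{-1}+a^{-2})e^{-a^2/2}.
\]
So $\eta'_q$ is always finite, and \eqref{eq:mean} holds for $q\ge\delta^{-2}$. The earlier argument now shows that $\E[A(\varepsilon)]<\infty$, and that the rounds with $s_{1,t-1}\ge\delta^{-2}$ contribute at most $C\varepsilon^{-3}$ to it.

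To count the other rounds, apply \eqref{eq:split} and Lemma~\ref{lem:exploit} with one fixed small value of $\varepsilon$. This gives a single integrable $Y\ge0$ with $N_t\le C\log t+Y$ for all $t$. Hence $s_{1,t}\ge t/2-Y-C$. The expected number of rounds with $s_{1,t-1}<\delta^{-2}$ is therefore at most $2\delta^{-2}+C$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\begin{lemma}\label{lem:transfer}
Suppose that $\E[N_n]=o(n)$ and that $\Prob(s_{i,n}\ge\ell_i\log n)\to1$ for each $i\ge2$, where $\ell_i\ge0$. Then $\liminf_n\E[\Reg_n]/\log n\ge\sum_{i\ge2}c_i\ell_i$.
\end{lemma}
\begin{proof}
Since every $c_i$ is positive, \eqref{eq:dec2} gives $\PReg_n\ge(1-CN_n/n)_+\sum_{i\ge2}c_is_{i,n}$. As $N_n/n\to0$ in probability, the claim holds with $\PReg_n$ in place of $\Reg_n$. By \eqref{eq:dec1} and $N_n\le C\PReg_n$, we have $\E[\Reg_n]\ge\E[\PReg_n]-C\bigl(1+\E[\PReg_n]^{1/2}\bigr)$, which transfers it to $\Reg_n$.
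\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $i\ge2$ with $I_i<\infty$, and let $0<\ell<(1-\alpha)/I_i$. Choose $\nu\in\mathcal D$ with SR above $\xi_1$, and a number $\gamma$, such that $\ell\,I(\nu_i,\nu)<\gamma<1-\alpha$. Let $\Prob'$ and $\E'$ refer to the instance with $\nu_i$ replaced by $\nu$, in which arm $i$ is optimal. Let $\lambda_q$ be the sum of $\log(d\nu_i/d\nu)$ over the first $q$ rewards of arm $i$, and let $E=\{s_{i,n}<\ell\log n\}$.

The likelihood ratio of the observations in the first $n$ rounds is $\exp(\lambda_{s_{i,n}})$. By Markov's inequality and consistency,
\[
\Prob(E,\ \lambda_{s_{i,n}}\le\gamma\log n)\le n^\gamma\,\Prob'(E)\le\frac{n^\gamma\,\E'[n-s_{i,n}]}{n-\ell\log n}\to0 .
\]
By the strong law, $\max_{q\le\ell\log n}\lambda_q/\log n\to\ell\,I(\nu_i,\nu)<\gamma$ almost surely under $\Prob$. So $\Prob(E,\ \lambda_{s_{i,n}}>\gamma\log n)\to0$ as well, and $\Prob(E)\to0$. Letting $\ell$ increase to $(1-\alpha)/I_i$ gives the first assertion, and Lemma~\ref{lem:transfer} gives the second.
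\end{proof}

\section{Proofs of Propositions~\ref{prop:exact} and~\ref{prop:large}}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Theorems~\ref{th:pull} and~\ref{th:regret} give the upper bounds. By Lemma~\ref{lem:transfer}, it remains to show that $\Prob(s_{i,n}<\ell\log n)\to0$ for $0<\ell<1/J_i$. Fix $J'$ with $J_i<J'<1/\ell$. Slightly raising the mean of a minimizer in \eqref{eq:J}, we find $m$, $v$ and $x$ with
\[
\xi(m,v)>x>\xi_1,\qquad \tfrac12(m-\mu_i)^2+h(\sigma_i^2/v)<J' .
\]
Almost surely $(\bar\mu_{i,q},\bar v_{i,q})\to(\mu_i,\sigma_i^2)$. So for large $q$, the score from \eqref{eq:sample} exceeds $x$ whenever $(Z/\sqrt q,\,W/(q+1))$ lies in a fixed small open box around $(m-\mu_i,\,\sigma_i^2/v)$.

By Cram\'er's theorem \cite[Theorem~2.2.3]{dembo}, an average of $k$ independent standard normal variables lies in a given open interval around $y$ with probability at least $e^{-ky^2/2-o(k)}$. For the average of their squares and $y>0$, the bound is $e^{-kh(y)-o(k)}$. Hence $p_{i,q}(x)\ge e^{-qJ'}$ for all large $q$, and $\kappa=\inf_{q\ge1}e^{qJ'}p_{i,q}(x)$ is almost surely positive.

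Whenever arm $i$ scores at least $x$, so does the arm that is played. Applying Lemma~\ref{lem:exploit} to every arm at level $x$, with a fixed $\varepsilon$, we obtain
\[
(n-K)\,n^{-\ell J'}\,\E\bigl[\kappa\,\mathbb I\{s_{i,n}<\ell\log n\}\bigr]
\le\E\sum_{t=K+1}^np_{i,s_{i,t-1}}(x)\le\sum_{j=1}^K\E[B_{j,n}(x)]\le C\log n .
\]
Since $\ell J'<1$, the expectation on the left tends to zero. The variable $\kappa$ is positive and does not depend on $n$, so $\Prob(s_{i,n}<\ell\log n)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Take $\sigma_2=\sigma_1$ and $\mu_1=\mu_2+1$, with $\mu_2>0$ so large that $\sum_{q\ge1}\exp\bigl(-q\mu_2^2/(2+2\sigma_1^2)\bigr)\le1/2$. Put $y=\sqrt{2\log(2n)}$. Consider the three independent events
\[
\{\bar\mu_{1,1}\le-y\},\qquad
\{Z_{1,t}\le y\text{ for }3\le t\le n\},\qquad
\{\bar\mu_{2,q}+Z_{2,q+2}/\sqrt q>0\text{ for all }q\ge1\}.
\]
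The first has probability $n^{-1/\sigma_1^2-o(1)}$. By \eqref{eq:chernoff} and a union bound, each of the others has probability at least $1/2$. On their intersection, induction on $t$ shows that $\hat\xi_{1,t}\le0<\hat\xi_{2,t}$ for $3\le t\le n$, so $N_n=n-1$. Thus $\E[N_n]\ge n^{1-1/\sigma_1^2-o(1)}$. Theorem~\ref{th:dec} gives $\E[\Reg_n]\ge\E[N_n]/C-C\bigl(1+\sqrt{\E[N_n]}\bigr)$, which completes the proof.
\end{proof}

\end{document}
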